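# One Interleaved Attention Layer Is Worth HP² Standard Heads at Any Depth, up to Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interleaved Head Attention (IHA) forms $HP^2$ attention patterns from $H$ heads with $P$ pseudo-heads each. These patterns share their parameters, so a standard transformer might reproduce them with far fewer heads by using depth and large MLPs. We show that it cannot. We give a retrieval task on random inputs that one IHA layer solves, but on which causal softmax transformers of *any depth* need $\Omega(HP^2/\log^2(HP))$ heads in total. The bound assumes long contexts, comparable head dimension, and polynomially bounded norms and Lipschitz constants. It holds at constant error, with no restriction on residual width, value dimension, MLP size or precision. Conversely, $O(HP^2\log(HP))$ standard heads simulate any equally bounded IHA layer exactly. For $P=H$, the gap in heads is therefore cubic. Against one-layer transformers, a second task extends the separation to heads of any polynomial dimension.

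## 1 Introduction

Multi-head attention (MHA) compares two tokens in one way per head. Some retrieval problems call for many more comparisons. A question may mention several attributes, each record in a long document may have several fields, and the model may not know which attribute matches which field. The number of possible matches is then a product.

Duvvuri et al. (2026) introduced IHA to obtain such products cheaply. Each head mixes the base projections into $P$ pseudo-queries and $P$ pseudo-keys, and all of them interact. The case for the architecture rests on the resulting count of $HP^2$ patterns. Its existing theory, however, compares single layers. The quantitative separations either remove the softmax or compare IHA with one particular MHA construction.

This leaves open how many standard heads an IHA layer is worth. A deep transformer has several possible shortcuts. It can superpose keys, move one token's keys into the cache entries of other tokens, and choose later queries from the results of earlier ones. We prove that, in the bounded regime, all such strategies together save only logarithmic factors.

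> **Main Contributions.**
> 1. **A lower bound at any depth.** One IHA layer solves Planted Pair Retrieval (Theorem 1). A bounded causal transformer with $T$ heads of comparable dimension has advantage at most $T/(HP^2)$ times a squared logarithm (Theorem 2). This is tight for every $T\le HP^2$, up to that factor.
> 2. **A matching simulation.** Every bounded IHA layer can be computed with $HP^2$ standard heads, up to one logarithm (Theorem 3).
> 3. **Wide heads.** A one-layer transformer can save a polynomial factor in heads on a second task only by making the head dimension superpolynomial (Theorem 4).

## 2 Related Work

Duvvuri et al. (2026) show that $\lceil\sqrt k\rceil$ IHA heads replace $k$ MHA heads for polynomial filters in one layer without softmax. For their CPM-3 task they give a quadratic saving over the best MHA construction known to them. Lower bounds on the number or rank of softmax heads have mostly concerned one layer (Sanford et al., 2023; Amsel et al., 2024; Yu et al., 2025; Rajaraman et al., 2026). Chen, Peng and Wu (2024) treat deep decoders, through bounds on width and precision. Our main bound restricts neither of those resources, and it can exceed the number of coordinates in a token. Appendix A credits the techniques we use.

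## 3 Background

**Notation.** Logarithms are natural, vector norms are Euclidean, and $c,C$ denote positive absolute constants. Throughout, $H\ge2$ and $m=HP^2$. Position $0$ holds a fixed start token, positions $1,\dots,N$ hold the context, and position $N+1$ holds the query token. Attention scaling is absorbed into the queries.

### 3.1 Multi-Head and Interleaved Head Attention

> **Definition 1 (Bounded causal transformer).** Each token is embedded into a state. In each of $L$ layers, each head maps the state at position $i$ to a query and key $q_i,k_i\in\mathbb R^r$ and a value $v_i$, and returns
> $$o_i=\sum_{j\le i}\operatorname{softmax}_j\big(\langle q_i,k_j\rangle+\beta_{ij}\big)v_j .$$
> The biases $\beta_{ij}\in\mathbb R\cup\{-\infty\}$ are fixed, and no row is entirely $-\infty$. The next state is a function of the old state and the head outputs at that position. The output is the final state at position $N+1$, a number in $[0,1]$.
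>
> The transformer is *$\Lambda$-bounded* if all its token-wise maps are $\Lambda$-Lipschitz and all queries, keys and values have norm at most $\Lambda$. These maps may depend on the position. Every layer has at least one head, and $T$ is the total number of heads.

States and values may have any dimension. The definition accommodates residual connections, regularized layer normalization, RoPE, sliding windows and grouped queries.

> **Definition 2 (IHA; Duvvuri et al., 2026).** Linear maps of the embedded token give base queries, keys and values $q_i^c,k_i^c,v_i^c$ for $c\in[H]$. For $h\in[H]$ and $p\in[P]$, set $\tilde q_i^{h,p}=\sum_c\alpha^Q_{c,h,p}q_i^c$. Define $\tilde k$ and $\tilde v$ in the same way from $\alpha^K$ and $\alpha^V$. The pseudo-outputs are
> $$o_i^{h,p}=\sum_{(j,p')}\operatorname{softmax}_{(j,p')}\big(\langle\tilde q_i^{h,p},\tilde k_j^{h,p'}\rangle\big)\,\tilde v_j^{h,p'},$$
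> where $j\ge1$ and $(j,p')\le(i,p)$ lexicographically. They are combined linearly over $p$, concatenated over $h$, and projected.

### 3.2 Planted Pair Retrieval

Fix an indexed family $\mathcal U=(u_{h,p})$ of $HP$ vectors in $\{\pm H^{-1/2}\}^H$, each with positive first coordinate. We require any collection of at most $c_0H/\log(HP)$ of them to have Gram matrix $\preceq2I$. For a small constant $c_0$, random signs have this property with positive probability (Baraniuk et al., 2008), and negating a vector preserves it. Define the $m$ *patterns*
$$\Pi=\{(u_{h,p},u_{h,p'}):h\in[H],\ p,p'\in[P]\}.$$

Let $\mu$ be the standard Gaussian measure on $\mathbb R^{H\times d}$, and let $\rho=20\sqrt{(\log N)/d}$. For a unit vector $a$ and $z\in\mathbb R^d$, let $\mu_{a,z}$ be the law of a matrix $Y$ with $a^\top Y\sim\mathcal N(\rho z,(1-\rho^2)I_d)$ and independent standard Gaussian components orthogonal to $a$.

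> **Definition 3 (Planted Pair Retrieval).** The context tokens $X_1,\dots,X_N$ are independent with law $\mu$. Under the *null* law, the query token $Y\sim\mu$ is independent of them. Under the *planted* law, a hidden position $J\in[N]$ and pattern $(a,b)\in\Pi$ are drawn uniformly, and $Y\sim\mu_{a,b^\top X_J}$. The *advantage* of a model $f$ with values in $[0,1]$ is $\mathbb E_{\rm planted}f-\mathbb E_{\rm null}f$.

Thus one attribute of the query is correlated with one field of one record. Each token has marginal law $\mu$ in both cases.

## 4 The Cost of IHA in Standard Heads

### 4.1 Solving Planted Pair Retrieval using IHA

> **Theorem 1 (Upper bounds).** Let $N$ be large, $d\ge\log^3N$ and $m\le N$. One IHA layer with $H$ heads of dimension $d+1$, $P$ pseudo-heads, embedding dimension $2Hd+2$ and output clipped to $[0,1]$ has advantage $1-O(1/N)$. For each $T\le m$, an $Hd$-bounded one-layer transformer with $T$ heads of dimension $d+1$ has advantage at least $T/m-O(1/N)$.

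**Proof sketch.** Use the rows of the tokens as base queries and keys, and use $\mathcal U$ as the mixing coefficients. Each pseudo-query and pseudo-key pair then tests one pattern. A standard head can also test one pattern. See Appendix B.1.

### 4.2 Depth Does Not Replace Pseudo-Heads

> **Theorem 2 (Main lower bound).** There are absolute constants $c_0,C_0,C>0$ with the following property. Let $r\ge d$ and $\kappa=\lceil C_0(r/d)\log\Lambda\rceil$. Suppose
> $$d\ge\log^3N,\qquad \Lambda\ge\max(Hd,m),\qquad \kappa\log\Lambda\le c_0H,\qquad L^3\kappa\log\Lambda\le c_0\log N.\tag{1}$$
> Then every $\Lambda$-bounded causal transformer with $L$ layers, query–key dimension $r$ and $T$ heads in total has advantage at most
> $$C\kappa^2\,\frac{T}{HP^2}.$$

> **Corollary (Any depth).** Fix $e_0\ge14$ and let $H\to\infty$ with $P\le H^{e_0}$. Take $N=\lceil\exp(m^4)\rceil$, $d=\lceil\log^3N\rceil$ and $\Lambda=m^{e_0}$. Every $\Lambda$-bounded causal transformer with $r=O(d)$ and constant advantage has $\Omega(HP^2/\log^2(HP))$ heads, whatever its depth. For any fixed depth, the same holds with a suitable $N=\exp(O(\log^2m))$.

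Indeed, after padding to $r\ge d$ we have $\kappa=O(\log m)$. If $L>m$, then $T>m$ already. Otherwise (1) holds for large $H$. For fixed $L$, its last condition needs only $\log N$ to be a large multiple of $\log^2m$.

**Proof sketch.** We replace each softmax by polynomially many random samples. The resulting network is a shallow Boolean circuit, so resampling a few tokens rarely changes what it reads. To notice the planted token, some head must therefore turn a very unlikely selection into a likely one.

**Why a query covers few directions.** Hypercontractivity shows that this requires $a^\top Y$ to lie in a set of measure $e^{-\Omega(d)}$ determined by the head's query vector. That vector has $O(r\log\Lambda)$ relevant bits. It can single out fewer than $\kappa$ directions $a$.

**Why a key covers few directions.** This step is harder, because a deep key depends on many tokens and the query depends on the same context. We show that the query is stable when $\kappa$ tokens are resampled together, even if they are chosen after seeing the context. It follows that one cached key serves fewer than $\kappa$ pairs (token, direction).

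**Why the losses multiply.** Conditionally on the other tokens, the directions covered on the query side depend only on $Y$, and those on the key side only on $X_J$. A head therefore covers $O(\kappa^2)$ patterns on average. See Appendix B.2.

The IHA layer of Theorem 1 has $O(H^2d^2+H^2P)$ parameters. A standard network with constant advantage, heads of dimension $\Theta(d)$ and dense projections from a stream of width at least $Hd$ needs $\Omega(H^2P^2d^2/\log^2\Lambda)$. The saving is in heads and parameters: IHA still evaluates $HP^2$ scores per pair of tokens.

### 4.3 Simulating IHA using MHA

> **Theorem 3 (Simulation).** Suppose the pseudo-queries, pseudo-keys and pseudo-values of an IHA layer of head dimension $d$ are $\Lambda$-Lipschitz functions of the token with norm at most $\Lambda$. Suppose its final linear map has norm at most $\Lambda$, and $m,\log(N+1)\le\Lambda$. Then a $\Lambda^{O(1)}$-bounded causal transformer with $O(HP^2\log\Lambda)$ heads of dimension $d+1$ computes its output exactly, as the state at every position.

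**Proof sketch.** Compute each pattern with its own head, and recombine the results using their partition functions. A soft binary search recovers these without a large Lipschitz constant. See Appendix B.3.

### 4.4 Wide Heads in One Layer

In *Odd Overlap*, the tokens lie in $\{0,1\}^n$. The model must output at least $3/4$ if some context token has odd inner product with the query token, and at most $1/4$ otherwise.

> **Theorem 4 (Wide heads).** Let $H\ge3$ and $n=2m$. One IHA layer with $H$ heads of dimension $(n+2)^2+1$, $P$ pseudo-heads and weights polynomial in $m$ and $\log N$ solves Odd Overlap. If $\Lambda\ge m$ and $N\ge50\Lambda^4$, every $\Lambda$-bounded one-layer transformer that solves it satisfies
> $$T\ge\frac{c\,HP^2}{\log^2\Lambda\,\log(r+1)}.$$

**Proof sketch.** Each IHA pattern tests one odd value of the inner product. For MHA, distracting tokens force each head to act as a threshold test. A union of few such tests has small sign-rank, whereas inner product modulo two does not. See Appendix B.4.

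## 5 Conclusion

For bounded causal transformers on long contexts, the pattern count $HP^2$ is the worst-case cost of an IHA layer in standard heads of comparable dimension, up to logarithmic factors. Both factors of $P$ survive the addition of depth and MLPs.

**Limitations.** The results are asymptotic. Theorem 2 needs contexts at least quasi-polynomial in $\Lambda$, and heads narrower than the whole token by a factor of order $\log^2\Lambda$. We treat wider heads only in one layer. The query comes last, and no intermediate tokens are generated. We make no claim about training.

## References

- Amsel, Yehudai, Bruna (2024). On the benefits of rank in attention layers. arXiv:2407.16153.
- Baraniuk, Davenport, DeVore, Wakin (2008). A simple proof of the restricted isometry property for random matrices. *Constr. Approx.*
- Beigel, Reingold, Spielman (1995). PP is closed under intersection. *JCSS*.
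- Chen, Dafnis, Paouris (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.*
- Chen, Peng, Wu (2024). Theoretical limitations of multi-layer Transformer. arXiv:2412.02975.
- Duvvuri et al. (2026). Interleaved Head Attention. arXiv:2602.21371.
- Forster (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*.
- Hao, Angluin, Frank (2022). Formal language recognition by hard attention transformers. *TACL*.
- Jayaram (2026). Multi-vector embeddings are provably more expressive than single vector embeddings. arXiv:2606.23475.
- Linial, Mansour, Nisan (1993). Constant depth circuits, Fourier transform, and learnability. *JACM*.
- Newman (1964). Rational approximation to $|x|$. *Michigan Math. J.*
- Panigrahy, Talwar, Wieder (2010). Lower bounds on near neighbor search via metric expansion. *FOCS*.
- Rajaraman, Sundaram, Tesfaye (2026). The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046.
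- Saha, Xu, Ye, Yu (2026). On the computational hardness of transformers. arXiv:2603.11332.
- Sanford, Hsu, Telgarsky (2023). Representational strengths and limitations of transformers. *NeurIPS*.
- Valiant (1988). Functionality in neural nets. *COLT*.
- Yu, Jiang, Bao, Yu, Li (2025). The effect of attention head count on transformer approximation. arXiv:2510.06662.

# Appendix

## A Extended Related Work

**Related separations.** Jayaram (2026) separates multi-vector from single-vector similarity in embedding dimension, without interaction between documents. Saha et al. (2026) bound the time needed to evaluate many heads, rather than the number of heads needed for a task.

**Techniques.** Planted correlations go back to Valiant's light bulb problem (1988). Hypercontractivity is a standard tool in near-neighbor lower bounds (Panigrahy et al., 2010). Our circuit construction follows the simulation of hard attention by Hao et al. (2022), and Gumbel sampling and importance weighting are standard. The distractors in Theorem 4 are close in spirit to the argument of Yu et al. (2025). Its rational approximation step follows Newman (1964) and Beigel et al. (1995).

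## B Proofs

We use three published results.

**Gaussian Hölder inequality** (Chen, Dafnis and Paouris, 2015, Theorem 1(i)). Let $Z_1,\dots,Z_k$ be jointly Gaussian vectors, each standard, whose joint covariance is $\preceq\operatorname{diag}(p_1I,\dots,p_kI)$. Then $\Pr(Z_i\in A_i\text{ for all }i)\le\prod_i\Pr(Z_i\in A_i)^{1/p_i}$.

**Fourier tails** (Linial et al., 1993). If a Boolean function $f$ has an unbounded fan-in AND/OR circuit over literals, of size $M$ and depth $\Delta$, then $\sum_{|\sigma|>t}\hat f(\sigma)^2\le2M\,2^{-t^{1/\Delta}/20}$.

**Sign-rank** (Forster, 2002). A real matrix whose signs form an $n_1\times n_2$ matrix $F$ with entries $\pm1$ has rank at least $\sqrt{n_1n_2}/\|F\|_{\rm op}$.

### B.1 Proof of Theorem 1

Put $\lambda=\sqrt{\log N}$. Embed a context token as $(X_j,1,0,0)$ and the query token as $(0,0,Y,1)$. Let $\xi_c=\sqrt H\,\mathbf 1[c=1]$, so that $\langle u,\xi\rangle=1$ for all $u\in\mathcal U$. Writing $Y_c$ and $X_{j,c}$ for rows, choose
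$$q^c_{N+1}=(3\lambda Y_c/\sqrt d,\ \xi_c),\qquad k_j^c=(X_{j,c},\ -15\lambda^2\xi_c),\qquad v_j^c=\xi_c .$$
Values are padded with zeros. The query token has zero keys and values. All three mixing tensors have coefficients $(u_{h,p})_c$.

Pattern $(a,b)$ now gives token $j$ the value $1$ and the logit $3\lambda(s-5\lambda)$, where $s=\langle a^\top Y,b^\top X_j\rangle/\sqrt d$. Output the clipped sum of all pseudo-outputs.

With probability $1-O(1/N)$, every $\|a^\top Y\|^2$ lies in $[d/2,2d]$. Condition on such a $Y$. Under the null law, each $s$ is centered Gaussian with variance at most $2$, so it exceeds $4\lambda$ with probability at most $N^{-4}$. If none does, the output is at most $Nm\cdot N^{-3}\le1/N$.

Under the planted law, the planted score has mean at least $\rho\sqrt d/2=10\lambda$ and variance at most $2$. It exceeds $6\lambda$ with probability at least $1-N^{-4}$. The output is then at least $N^3/(N^3+P)$.

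For MHA, use one such head for each of $T$ patterns. Project queries and keys onto the ball of radius $Hd$, which changes nothing with probability $1-O(1/N)$. The same estimates apply whenever the hidden pattern is one of the chosen $T$. ∎

### B.2 Proof of Theorem 2

We may assume $T\le m\le\Lambda$. We may also assume the biases are finite: replace $-\infty$ by $-t$ and let $t\to\infty$, since the bound does not depend on them. Set
$$K=N^{1/100},\qquad \eta=N^{-1/2},\qquad \delta=N^{-1/8},\qquad \alpha=1/5000,\qquad C_0=12/\alpha .$$
We choose $c_0$ last, and small. Then (1) makes $N$ and $\Lambda$ large and gives $\kappa\le\log N$. Each quantity $\Lambda^{O(L^3\kappa)}$ below is at most $K$. Since $d\ge\log^3N$ and $3r\log\Lambda\le\alpha d\kappa/4$, we also have
$$N^{\kappa+4}e^{-\alpha d}\le1/N,\qquad N^{2\kappa+2}\Lambda^{3r}e^{-\alpha d\kappa/2}\le1/N.\tag{2}$$
Members of $\mathcal U$ count as distinct when their indices differ.

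#### Step 1: Rare sets seldom become likely

Call $A\subseteq\mathbb R^{H\times d}$ *rare* if $\mu(A)\le3\eta$. Define
$$S(A)=\{z\in\mathbb R^d:\ \mu_{u,z}(A)\ge\delta\text{ for some }u\in\mathcal U\}.$$

**Lemma 1.** Let $A$ be a fixed rare set, and let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$.

(a) $\gamma(S(A))\le e^{-\alpha d}$.

(b) For any $\kappa$ distinct pairs $(j_t,b_t)\in[N]\times\mathcal U$, the probability that every $b_t^\top X_{j_t}$ lies in $S(A)$ is at most $e^{-\alpha d\kappa/2}$.

*Proof.* Fix $u$ and let $S_u=\{z:\mu_{u,z}(A)\ge\delta\}$. Draw $z\sim\gamma$ and $Y\sim\mu_{u,z}$. Their cross-covariance has norm $\rho$, so the Gaussian Hölder inequality applies with exponents $2$ and $1+\rho^2$. It gives
$$\delta\,\gamma(S_u)\le\Pr(Y\in A,\ z\in S_u)\le(3\eta)^{1/2}\gamma(S_u)^{1/(1+\rho^2)}.$$
Hence $\gamma(S_u)^{\rho^2/(1+\rho^2)}\le N^{-1/10}$, and so $\gamma(S_u)\le e^{-d/4000}$. A union bound over $u$ proves (a).

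The vectors in (b) have covariance $\Gamma\otimes I_d$. The matrix $\Gamma$ is block diagonal, and each block is the Gram matrix of at most $\kappa$ members of $\mathcal U$. Thus $\Gamma\preceq2I$, and the inequality applies with all exponents equal to $2$. ∎

#### Step 2: A sampled network

Let $\varepsilon=\Lambda^{-7L-1}$. We build a discrete surrogate of the transformer.

*Inputs.* Let $\Phi$ be the Gaussian distribution function. For each input coordinate $x$, keep the first $O(\log N)$ bits of $\Phi(x)$, and replace $x$ by $\Phi^{-1}$ of the midpoint of the resulting interval. Under the null law these bits are independent and uniform.

Under either law, with probability $1-O(1/N)$, every $\Phi(x)$ lies in $[N^{-3},1-N^{-3}]$. Near this interval $\Phi^{-1}$ has derivative $O(N^3)$. Since $\varepsilon/\Lambda^2\ge1/N$, enough bits ensure that every embedded token then moves by at most $\varepsilon$.

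*Heads.* Fix a $1/(2\Lambda)$-net $\mathcal Q$ inside the radius-$\Lambda$ ball of $\mathbb R^r$, with $|\mathcal Q|\le(1+4\Lambda^2)^r\le\Lambda^{3r}$. Compute queries, keys and values from the surrogate states, and round queries and keys to $\bar q,\bar k\in\mathcal Q$. This changes each logit by at most $1$.

Let $n=\lceil C\Lambda^2\varepsilon^{-2}\log N\rceil=\Lambda^{O(L)}$. For each head $g$, sample number $s\in[n]$ and position $i$, give each $j\le i$ the *score*
$$\langle\bar q_i,\bar k_j\rangle+G_{g,s,i,j},$$
where $G_{g,s,i,j}$ is the head's bias plus an independent standard Gumbel variable. The maximizer $j_s$ is distributed according to the softmax of the rounded logits. The surrogate head returns
$$\frac{\sum_s\omega_sv_{j_s}}{\sum_s\omega_s},\qquad \omega_s=\exp\big(\langle q_i,k_{j_s}\rangle-\langle\bar q_i,\bar k_{j_s}\rangle\big)\in[1/e,e].$$
The weights let us keep the net coarse at every depth. The token-wise maps are unchanged.

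**Lemma 2.** One can fix $G$ so that scores of distinct positions never tie, for any queries and keys in $\mathcal Q$, and the surrogate loses at most $O(1/\Lambda)$ in advantage.

*Proof.* Fix the input and the noise in earlier layers. Let $o$ be the exact softmax output on the surrogate states. The vectors $\omega_s(v_{j_s}-o)$ are independent and centered, with norm at most $2e\Lambda$. Their average has expected norm at most $2e\Lambda/\sqrt n$. By the bounded differences inequality, its norm is at most $\varepsilon/e$ except with probability $N^{-3}$. So, with probability $1-O(1/N)$, every surrogate head at every position is within $\varepsilon$ of its $o$.

Let $\epsilon_\ell$ be the largest state error after layer $\ell$. The unrounded logits of the two networks in layer $\ell$ differ by at most $2\Lambda^2\epsilon_{\ell-1}$. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$, so the exact head outputs differ by at most $5\Lambda^3\epsilon_{\ell-1}$. Hence
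$$\epsilon_\ell\le\Lambda\big(\epsilon_{\ell-1}+T(5\Lambda^3\epsilon_{\ell-1}+\varepsilon)\big)\le\Lambda^6(\epsilon_{\ell-1}+\varepsilon).$$
If $\epsilon_0\le\varepsilon$, then $\epsilon_L\le\Lambda^{7L}\varepsilon=1/\Lambda$. Thus the expected loss in advantage is $O(1/\Lambda)$. Since $\mathcal Q$ is finite, almost every $G$ has no ties. ∎

Fix this $G$. For $i\ge1$, the *winner* of $(g,s)$ at $i$ is the highest-scoring position $j<i$. The sample $j_s$ is either the winner or $i$ itself.

Define binary *records* as follows. The record $R_i^0$ consists of $i$ and the bits of token $i$. The record $R_i^\ell$ consists of $R_i^{\ell-1}$, followed by the records $R^{\ell-1}$ of all the winners at $i$ in layer $\ell$. Position $0$ has constant records of the same length. By induction, a record determines the corresponding surrogate state. All records have length at most
$$w=O\big((Tn+1)^L\,Hd\log N\big)=\Lambda^{O(L^2)}.$$

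#### Step 3: Stability under resampling

Let $\tilde X$ be an independent copy of the context. For $B\subseteq[N]$, let $X^B$ use $\tilde X$ on $B$ and $X$ elsewhere. Write $X^j=X^{\{j\}}$, and set
$$\Delta_Bf=\sum_{B'\subseteq B}(-1)^{|B\setminus B'|}f(X^{B'},Y).$$

**Lemma 3.** If $X,\tilde X,Y$ are independent, then for every position $i$,
$$\sum_{1\le|B|\le\kappa}\Pr(\Delta_BR_i^L\ne0)\le K .$$

*Proof.* Whether $j$ outscores $j'$ at $i$ is a function of three records from the previous layer. It therefore has a CNF with at most $2^{3w}$ clauses. A bit of the winner's record is an OR over $j$ of the conjunction of that bit of $j$'s record with all the comparisons won by $j$. Its negation has the same form. Each bit $f$ of $R_i^L$ thus has a circuit of depth $3L$ and size $2^{O(w)}$.

By the Fourier tail bound, $f$ has weight at most $N^{-\kappa}$ above degree $t=(C\kappa w)^{3L}=\Lambda^{O(L^3)}$.

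The operator $\Delta_B$ annihilates a character unless that character involves every token of $B$. It sends the remaining characters to orthogonal functions of squared norm $2^{|B|}$. A character of degree at most $t$ survives for at most $t^\kappa$ of our sets $B$, and any character survives for at most $N^\kappa$. Since $\Delta_Bf$ is integer-valued,
$$\sum_B\Pr(\Delta_Bf\ne0)\le\sum_B\mathbb E(\Delta_Bf)^2\le2^\kappa(t^\kappa+1).$$
Summing over the bits gives $\Lambda^{O(L^3\kappa)}\le K$. ∎

Write $R=R_{N+1}^L$. Given $X$ and $\tilde X$, define
$$D(B,B')=\{Y:R(X^B,Y)\ne R(X^{B'},Y)\},\qquad D_j=D(\{j\},\emptyset).$$
Call a set $B$ with $1\le|B|\le\kappa$ *heavy* if $\mu\{Y:\Delta_BR\ne0\}>2^{-\kappa}\eta$. Call a position a *hub* if it belongs to a heavy set. By Lemma 3 and Markov's inequality, a uniform position $J$ satisfies
$$\Pr(J\text{ is a hub})\le\frac{\kappa2^\kappa K}{\eta N}\le N^{-0.48}.\tag{3}$$
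Moreover, $R(X^B,Y)-R(X,Y)=\sum_{\emptyset\ne B'\subseteq B}\Delta_{B'}R$. Therefore
$$\mu(D(B,\emptyset))\le\eta\quad\text{simultaneously for all hub-free }B\text{ with }|B|\le\kappa.\tag{4}$$

#### Step 4: Assigning a change to a head

Let $g$ be a head in layer $\ell$. Write $\bar q_g(X,Y)$ for its rounded query at the last position, and $\bar k_{g,i}(X)$ for its rounded key at $i\le N$. By causality, these keys do not depend on $Y$.

Say that $g$ *separates* two contexts at $q\in\mathcal Q$ if, for some $s$, the two last-position winners computed with query $q$ have different records $R^{\ell-1}$. Put
$$E_{g,j}=\{Y:\ g\text{ separates }X^j\text{ and }X\text{ at }\bar q_g(X^j,Y)\}.$$
Then
$$D_j=\bigcup_gE_{g,j}.\tag{5}$$
Indeed, if $Y$ lies in no $E_{g,j}$, the last records of the two runs agree by induction on the layer. Conversely, equal final records imply equal queries and equal winners' records in every layer.

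For a context $X'$, a position $i\in[N]$ and $k\in\mathcal Q$, let $A_g(X',i,k)$ be the set of $Y$ such that, for some $s$,
$$\langle\bar q_g(X',Y),k\rangle+G_{g,s,N+1,i}\ \ge\ \text{the score of the last-position winner of }(g,s)\text{ on }(X',Y).$$
For fixed $g,i,k$, membership is determined by $R(X',Y)$. Abbreviate
$$A^+_{g,i,j}=A_g\big(X^j,i,\bar k_{g,i}(X)\big),\qquad A^-_{g,i,j}=A_g\big(X^j,i,\bar k_{g,i}(X^j)\big).$$
Let $I_{g,j}\subseteq[N]$ be the positions whose records $R^{\ell-1}$ differ between $X$ and $X^j$. Lemma 3 with singleton sets gives $\mathbb E|I_{g,J}|\le K$. We claim that
$$E_{g,j}=\bigcup_{i\in I_{g,j}}\big(A^+_{g,i,j}\cup A^-_{g,i,j}\big).\tag{6}$$

To see this, fix $s$ and the query $\bar q_g(X^j,Y)$. Let $i_0$ and $i_1$ be the winners in $X^j$ and $X$.

- If their records agree, then $i_0=i_1\notin I_{g,j}$. Every $i\in I_{g,j}$ loses strictly to this common score in both contexts, so $s$ places $Y$ in none of the sets on the right.
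- If $i_0\in I_{g,j}$, then $Y\in A^-_{g,i_0,j}$.
- If the records differ and $i_0\notin I_{g,j}$, then $i_1$ beats the unchanged score of $i_0$. Its key must have changed, so $i_1\in I_{g,j}$ and $Y\in A^+_{g,i_1,j}$.

From now on, $X,\tilde X,J,(a,b)$ are independent and $Y\sim\mu_{a,b^\top X_J}$. Then $(X,Y)$ has the planted law, and $(X^J,Y)$ has the null law, even conditionally on $J$ and the pattern. The surrogate's advantage is at most $\Pr(Y\in D_J)$.

#### Step 5: The key side

Let $\mathcal G$ be the event, determined by $X$ and $\tilde X$, that both of the following hold.

**(G1)** For all $j\in[N]$ and $u\in\mathcal U$, we have $u^\top X_j\notin S(A)$ for every rare set $A$ of the form $A^-_{g,i,j}$, or of the form $D(B,\{j\})$ with $j\in B$ and $|B|\le\kappa$.

**(G2)** Take any $\kappa$ distinct pairs $(j_t,b_t)$, let $B=\{j_1,\dots,j_\kappa\}$, and take any $g,i,k$. If $A=A_g(X^B,i,k)$ is rare, then some $b_t^\top X_{j_t}$ lies outside $S(A)$.

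The sets in (G1) do not depend on $X_j$, and there are at most $N^{\kappa+4}$ conditions. The sets in (G2) do not depend on $(X_j)_{j\in B}$, and there are at most $N^{2\kappa+2}\Lambda^{3r}$ conditions. Lemma 1 and (2) give $\Pr(\mathcal G^c)\le2/N$.

**Lemma 4.** There are sets $V_g(j)\subseteq\mathcal U$, determined by $X$ and $\tilde X$, such that $\sum_j|V_g(j)|\le\kappa N$ and
$$\Pr\big(Y\in E_{g,J},\ \mathcal G,\ J\text{ is not a hub},\ b\notin V_g(J)\big)\le3\delta K .$$

*Proof.* Say that the key $(g,i)$ *serves* $(j,u)$ if $j$ is not a hub, $\mu(A^+_{g,i,j})\le\eta$, and
$$\mu_{a',u^\top X_j}(A^+_{g,i,j})\ge2\delta\quad\text{for some }a'\in\mathcal U.$$

We show that on $\mathcal G$ no key serves $\kappa$ pairs. Suppose $(g,i)$ serves distinct pairs $(j_t,b_t)$, $t\in[\kappa]$. Put $B=\{j_1,\dots,j_\kappa\}$ and $A=A_g(X^B,i,\bar k_{g,i}(X))$.

The sets $A$ and $A^+_{g,i,j_t}$ agree outside $D(B,\{j_t\})$, which has measure at most $2\eta$ by (4). So $A$ is rare. By (G1), $D(B,\{j_t\})$ has measure below $\delta$ under every $\mu_{a',b_t^\top X_{j_t}}$. Hence $A$ has measure at least $\delta$ under one of these laws. Thus $b_t^\top X_{j_t}\in S(A)$ for every $t$, contradicting (G2).

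On $\mathcal G$, let $V_g(j)$ contain those $u$ for which some key $(g,i)$, $i\in[N]$, serves $(j,u)$. Off $\mathcal G$, let it be empty. The size bound follows.

Now fix $X,\tilde X,J,a,b$ such that $\mathcal G$ holds, $J$ is not a hub and $b\notin V_g(J)$. By (4) and (5), each set on the right of (6) has $\mu$-measure at most $\eta$. Under $\mu_{a,b^\top X_J}$, each $A^+$ has measure below $2\delta$, because $(J,b)$ is not served. Each $A^-$ has measure below $\delta$, by (G1). So $Y\in E_{g,J}$ with conditional probability at most $3\delta|I_{g,J}|$. Take expectations. ∎

#### Step 6: The query side

**Lemma 5.** There is a set $U_g\subseteq\mathcal U$, determined by $(X^J,J,Y)$, such that $|U_g|\le\kappa$ and
$$\Pr(Y\in E_{g,J},\ a\notin U_g)\le K/(\eta N)+1/N+\delta .$$

*Proof.* For $q\in\mathcal Q$, let $W(q)$ be the set of tokens $Z$ such that $g$ separates, at $q$, the context $X^J$ from the context obtained by writing $Z$ in position $J$. This set depends only on $X^J,J,q$. With $W=W(\bar q_g(X^J,Y))$, the events $Y\in E_{g,J}$ and $X_J\in W$ coincide.

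The expectation $\mathbb E\mu(W)$ is the probability of this event in the experiment where $Y$ is independent of $X$. By (5) and Lemma 3, it is at most $K/N$. So $W$ fails to be rare with probability at most $K/(\eta N)$.

Given $(X^J,J)$, the token $Y$ has law $\mu$. Apply Lemma 1(b) to this single token, with a union bound over $q$ and over $\kappa$-tuples of directions. By (2), except with probability $1/N$, no rare $W(q)$ has $u^\top Y\in S(W(q))$ for $\kappa$ distinct $u$.

Outside these two exceptional events, put $U_g=\{u:u^\top Y\in S(W)\}$. Otherwise put $U_g=\emptyset$. By the symmetry of the Gaussian pair, the law of $X_J$ given $(X^J,J,Y,a,b)$ is $\mu_{b,a^\top Y}$. Outside the exceptional events, $a\notin U_g$ implies that this law gives $W$ measure below $\delta$. ∎

#### Step 7: Combining the two sides

Use (3), (5), Lemmas 4 and 5, and $T\le K$ to obtain
$$\Pr(Y\in D_J)\le O(N^{-1/10})+\sum_g\Pr\big(a\in U_g,\ b\in V_g(J)\big).$$

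Condition on $J$, $\tilde X$ and all $X_j$ with $j\ne J$. Then $U_g$ is a function of $Y$ alone, and $V_g(J)$ is a function of $X_J$ alone. Neither function depends on the hidden pattern. Let $x_u$ and $y_u$ be the conditional probabilities that $u\in U_g$ and that $u\in V_g(J)$. They do not depend on the pattern either, because both marginals are $\mu$. We have $\sum_ux_u\le\kappa$ and $\mathbb E\sum_uy_u\le\kappa$.

For each pattern, $(Y,X_J)$ has covariance $\preceq(1+\rho)I$. The Gaussian Hölder inequality and Jensen's inequality give
$$\Pr\big(a\in U_g,\ b\in V_g(J)\big)\le\mathbb E\,\frac1m\sum_{(u,u')\in\Pi}(x_uy_{u'})^{1/(1+\rho)}\le\Big(\frac{\kappa^2}{m}\Big)^{1/(1+\rho)}\le\frac{e\kappa^2}{m}.$$
The last step uses $\rho\log m\le20\log\Lambda/\log N\le1$.

By Lemma 2, the original transformer has advantage at most $e\kappa^2T/m+O(1/\Lambda)$. Since $\Lambda\ge m$, the theorem follows. ∎

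### B.3 Proof of Theorem 3

Fix a position and a triple $(h,p,p')$. Let $\zeta_{p'}=\log\sum_j\exp\langle\tilde q^{h,p},\tilde k_j^{h,p'}\rangle$, where $j$ ranges over the unmasked positions. Let $o_{p'}$ be the corresponding softmax average of values, which one standard head computes. Omitting indices whose sums are empty,
$$o^{h,p}=\sum_{p'}\operatorname{softmax}_{p'}(\zeta_{p'})\,o_{p'}.$$

It remains to compute $\zeta=\zeta_{p'}$. Maintain an estimate $\tau$ with $|\zeta-\tau|\le W$, starting from $\tau=0$ and $W=2\Lambda^2$. Use a head with query $(\tilde q,\tau)$. Ordinary positions have key $(\tilde k_j,0)$ and value $1$, and the start token has key $(0,1)$ and value $-1$. This head returns $\theta=\tanh((\zeta-\tau)/2)$.

While $W\ge4$, replace $\tau$ by $\tau+W\theta/2$. If the old error was at most $W/2$, so is the new one. Otherwise $|\theta|\ge\tanh1>3/4$, and the new error is at most $5W/8$. We may therefore replace $W$ by $5W/8$.

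After $O(\log\Lambda)$ layers we have $W<4$. One more head gives $\zeta=\tau+2\operatorname{artanh}\theta$ exactly, and this inverse has bounded slope on the relevant interval. Run all $m$ searches in parallel. After clipping their arguments to the stated ranges, all the maps are $\Lambda^{O(1)}$-Lipschitz. ∎

### B.4 Proof of Theorem 4

**IHA.** Let $s_{h,p}=2P((h-1)P+p-1)$ and $t_{p'}=2p'-1$. The sums $s_{h,p}+t_{p'}$ are exactly the odd numbers in $[n]$. Choose $\theta$ with $e^{\theta/2}=4Nm$. For the query token $x$ and a context token $z$, use
$$\tilde q^{h,p}=\big(-\theta\,(x,-s_{h,p},1)^{\otimes2},\ \theta/2\big),\qquad \tilde k^{h,p'}=\big((z,1,-t_{p'})^{\otimes2},\ 1\big).$$
These are quadratic in $s_{h,p}$ and $t_{p'}$, so they are mixtures of three base queries and three base keys. The base vectors are linear in the features $(1,x,x^{\otimes2})$ and $(1,z,z^{\otimes2})$, which we embed in separate coordinates. Context tokens have value $1$, and the query token has zero keys and values.

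The logit equals $\theta\big(\tfrac12-(\langle x,z\rangle-s_{h,p}-t_{p'})^2\big)$. If some overlap is odd, one logit is $\theta/2$, and the pseudo-outputs sum to at least $4Nm/(4Nm+P)\ge3/4$. Otherwise they sum to at most $Nm\,e^{-\theta/2}=1/4$.

**MHA.** We may assume $T\le\Lambda$. Let $k=\lceil22\Lambda^3\rceil$, so that $Tk\le N/2$. Fix $x$, and call a token even or odd according to its overlap with $x$.

Process the heads in turn. For head $g$, reserve the $k$ unreserved context positions at which even tokens attain the largest logits, and fill them with maximizers. Let $\tau_g(x)$ be the least of these $k$ logits. Fill the remaining *free* positions with $0$. Every even token at a free position has logit at most $\tau_g(x)$ in every head $g$.

An odd token at a free position must have logit at least $\tau_g(x)+1$ in some head $g$. Otherwise that position has weight at most $e/k$ in every head, both before and after the token is inserted. Each head output then changes by at most $4e\Lambda/k$. The final output changes by at most $4eT\Lambda^2/k<1/2$, contradicting correctness.

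Some position $j$ is free for at least half of all $x$. Restrict to these $x$, and define
$$y_g(x,z)=2\Big(\langle q_g(x),k_{g,j}(z)\rangle+\max\{\beta^g_{N+1,j}-\tau_g(x),\,-\Lambda^2\}\Big)-1 .$$
Even pairs have $y_g\le-1$ for all $g$. Odd pairs have $y_g\ge1$ for some $g$. Taking $z=0$ shows that the maximum in the display is at most $\Lambda^2$, so $|y_g|\le M:=4\Lambda^2+1$.

Let $\pi(y)=\prod_{i=0}^{\lceil\log_2M\rceil}(y+2^i)$. For $y\in[1,M]$, the factor with $2^i\le y\le2^{i+1}$ gives $|\pi(-y)|\le\pi(y)/3$. Take the least $t$ with $9^t>2T$, and set
$$f(y)=\frac{\pi(y)^{2t}}{\pi(y)^{2t}+\pi(-y)^{2t}}.$$
The denominator is positive everywhere. Also $f\ge0$ everywhere, $f\le9^{-t}$ on $[-M,-1]$, and $f\ge9/10$ on $[1,M]$. Hence $\sum_gf(y_g)-1/2$ is positive on odd pairs and negative on even pairs.

Clearing denominators gives a polynomial with the same signs and degree at most $\Delta=O(\log^2\Lambda)$ in each $y_g$. Each $y_g$ is affine in $k_{g,j}(z)\in\mathbb R^r$, with coefficients depending on $x$. As a matrix in $(x,z)$, the polynomial therefore has rank at most $(r+1)^{\Delta T}$.

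Its signs form at least half the rows of a $2^n\times2^n$ Hadamard matrix. Forster's theorem gives $(r+1)^{\Delta T}\ge2^{(n-1)/2}$. Taking logarithms completes the proof. ∎
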